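\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{\textbf{On the existence of the random pinning glass transition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Random pinning is a standard probe of the glass transition: a fraction $c$ of the degrees of freedom of a liquid is frozen in an equilibrium configuration, and the rest are left to equilibrate. Cammarota and Biroli predicted an ideal glass transition at a critical fraction, where the overlap between replicas jumps and the point-to-set length diverges. Whether this can happen with short-range interactions in finite dimension has remained open. We prove that it happens in some short-range system on $\Z^d$ if and only if $d\ge3$. For $d\ge3$ we construct a translation-invariant model with nearest-neighbor hard constraints, no quenched disorder, and a unique, finitely dependent Gibbs measure. Its overlap jumps at exactly $c=1/2$, and its point-to-set length diverges like $(1/2-c)^{-1}$. For $d\le2$ we show that the overlap is continuous on $(0,1)$ for every translation-invariant finite-state Markov random field. The construction treats the transition as a decision boundary of a denoiser, placed by an exact symmetry. It also gives a data distribution whose optimal masked flow matching velocity is discontinuous at typical inputs.
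\end{abstract}

\section{Introduction}

The random first-order transition theory of glasses \cite{ktw,bb} explains the slowing of a liquid by an underlying phase transition. At that transition the liquid freezes into an amorphous configuration without any change in its ordinary correlations. Cammarota and Biroli \cite{cb} proposed a way to reach it in equilibrium. Draw a configuration $X$, pin each degree of freedom independently with probability $c$, and draw a second configuration $X'$ conditionally on the pinned values. The order parameter is the overlap
\begin{equation}\label{eq:overlap}
q(c)=\Pb\big(X_i=X_i' \mid i\text{ is not pinned}\big).
\end{equation}
They predicted that $q$ jumps at a critical fraction $c_K$. The prediction is supported by mean-field theory, approximate renormalization and simulations. To our knowledge it has not been proved for any short-range model in any finite dimension.

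We determine when such a transition is possible: \textbf{there is a short-range lattice system with a random pinning glass transition in every dimension $d\ge3$ (Theorem~\ref{thm:main}), and there is none in dimensions $d\le2$ (Theorem~\ref{thm:round}).}

\subsection{The Finite-Dimensional Challenge}

The pins act as a random field. A region with few pins prefers to melt, and a region with many prefers to freeze. Such fields can destroy a first-order transition \cite{im,aw}. The standard proofs that a transition survives them \cite{imbrie,bk,dz} use a symmetry that exchanges the two phases. A liquid and a glass have no evident symmetry of this kind.

Our starting point is an idea of Sha \cite{sha} about flow matching. There the optimal velocity is a posterior mean given a corrupted sample. The posterior is read as an order parameter, and its jump at a decision boundary as a first-order transition. Pinning is also a corruption of a sample, with $c$ in the role of time. We build a model in which \emph{duality of linear codes} supplies the missing symmetry. It exchanges pinned with unpinned spins and liquid with glass. It can also be applied inside any finite region, and this gives control of the random field.

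\subsection{Sharp Crossover vs.\ True Discontinuity}

\textbf{Sharp crossover:} In a finite system the posterior can change quickly, but it does not jump. This includes the Gaussian mixture of \cite{sha}, whose posterior weight at each time $t<1$ is a logistic function of position. We therefore use the phase-transition picture of that paper and none of its statements. Likewise, large cells or long interaction ranges can make $q$ steep even in one dimension.

\textbf{True discontinuity:} A jump at a fixed interaction range requires the two phases to withstand the fluctuations of the pinning on every length scale. This is what we prove, and it is where the dimension enters.

\section{Theoretical Analysis}

\subsection{Problem Setup}

Each \emph{cell} $x\in\Z^d$ holds $N$ spins with values in a finite set. We identify a set of cells with the set of its spins, and write $\Lambda_L=\{-L,\dots,L\}^d$. For a finite set $S$ of cells, $\partial S$ is the set of lattice edges with exactly one endpoint in $S$, and $e(S)$ is the number of edges with both endpoints in $S$. Thus
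\begin{equation}\label{eq:edges}
2d|S|=2e(S)+|\partial S|.
\end{equation}

A \emph{short-range system} is a translation-invariant random spin configuration $X$ that is a Markov random field of finite range. This covers all translation-invariant Gibbs measures of finite-range interactions, with or without hard constraints. Entropies are in bits. The Markov property gives a constant $\kappa$ with
\begin{equation}\label{eq:area}
I(X_{\Lambda_L};X_{\Lambda_L^c})\le\kappa(2L+1)^{d-1}.
\end{equation}

For a fixed set $P$ of pinned spins, a box $\Lambda$ and a spin $i\in\Lambda$, put
\[
h^-_{\Lambda,i}(P)=H\big(X_i\mid X_{(P\cap\Lambda)\setminus i}\big),\qquad
h^+_{\Lambda,i}(P)=H\big(X_i\mid X_{P\setminus i},X_{\Lambda^c}\big).
\]
These correspond to a free and a frozen boundary. Both depend only on $P\cap\Lambda$ and are nonincreasing in $P$. As $\Lambda$ grows, $h^-_{\Lambda,i}$ decreases and $h^+_{\Lambda,i}$ increases, to limits that satisfy
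\begin{equation}\label{eq:order}
h^+_{\Lambda,i}\le h^+_i\le h^-_i\le h^-_{\Lambda,i}.
\end{equation}
By martingale convergence, $h_i^\pm$ is the entropy of $X_i$ given $\mathcal F_i^\pm$, where
\[
\mathcal F_i^-=\sigma(X_{P\setminus i})\ \subseteq\ \mathcal F_i^+=\bigcap_\Lambda\sigma(X_{P\setminus i},X_{\Lambda^c}).
\]

Now let $P$ contain each spin with probability $c$, independently of the other spins and of $X$. Let $g^\pm(c)$ and $g^\pm_L(c)$ be the averages of $\E_c h_i^\pm$ and $\E_c h^\pm_{\Lambda_L,i}$ over the spins $i$ of cell $0$. They are nonincreasing in $c$. The overlap \eqref{eq:overlap} is the same average of $\E_c\sum_v\Pb(X_i=v\mid\mathcal F_i^-)^2$. A \emph{pinning transition} is a discontinuity of $q$ in $(0,1)$.

Let $G_\Lambda(P)=I(X_{P\cap\Lambda};X_{\Lambda^c})$. By the chain rule, adding $i$ to $P$ increases $G_\Lambda$ by $h^-_{\Lambda,i}-h^+_{\Lambda,i}$. Hence
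\begin{equation}\label{eq:russo}
\frac{d}{dc}\E_cG_\Lambda=\sum_{i\in\Lambda}\E_c\big[h^-_{\Lambda,i}-h^+_{\Lambda,i}\big],
\qquad 0\le G_\Lambda\le I(X_\Lambda;X_{\Lambda^c}).
\end{equation}
Integrating and using \eqref{eq:area} and \eqref{eq:order} gives $N\int_0^1(g^--g^+)\le\kappa/(2L+1)$ for all $L$. Therefore
\begin{equation}\label{eq:ae}
g^-(c)=g^+(c)\quad\text{for almost every }c.
\end{equation}

\subsection{A Self-Dual Lattice Liquid}

Fix $d$. For a large even integer $r$, put
\[
N=r^3,\qquad J=r^2,\qquad M=2dJ.
\]
What matters is that $J/N\to0$ and $J^2/N\to\infty$. Spins take values in $\F$. Split the spins of a cell into pairs $\{i,i^*\}$, and give $\F^N$ the symplectic form $\langle a,a'\rangle=\sum_ia_ia'_{i^*}$. Give $\F^J$ a form of the same kind, and give $\F^M=(\F^J)^{2d}$ the sum of these forms. Let
\[
w(a)=(1/4)^{|a|}(3/4)^{N-|a|},
\]
where $|a|$ is the number of nonzero coordinates. This is a probability distribution on $\F^N$.

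\begin{lemma}[The Cell Code]\label{lem:cell}
For all large even $r$ there are a subspace $K\subseteq\F^N$ of dimension $(N+M)/2$ and a linear surjection $\lambda:K\to\F^M$ such that
\begin{align}
\langle a,a'\rangle&=\langle\lambda(a),\lambda(a')\rangle&&\text{for all }a,a'\in K,\label{eq:iso}\\
\sum_{a\in K\setminus\{0\},\ \lambda(a)=b}w(a)&\le4\cdot2^{-(N+M)/2}&&\text{for all }b\in\F^M.\label{eq:flat}
\end{align}
\end{lemma}

\begin{proof}
Let $m=(N+M)/2$. Choose $\mathcal L\subseteq\F^N\oplus\F^M$ uniformly among the subspaces with $\mathcal L=\mathcal L^\perp$. The symplectic group is transitive on nonzero vectors, so each $v\ne0$ lies in $\mathcal L$ with probability $p=1/(2^m+1)$. Given $v\in\mathcal L$, the quotient $\mathcal L/v$ is a uniform subspace of the same kind in $v^\perp/v$. Since $1/(2^{m-1}+1)\le2p$, distinct nonzero vectors satisfy
\[
\Pb(v,v'\in\mathcal L)\le p^2\big(1+(-1)^{\langle v,v'\rangle}\big).
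\]

Let $W(b)$ be the sum of $w(a)$ over all $a$ with $(a,b)\in\mathcal L\setminus\{0\}$. We have $\langle(a,b),(a',b)\rangle=\langle a,a'\rangle$, and
\[
\sum_aw(a)^2=(5/8)^N,\qquad
\sum_{a,a'}w(a)w(a')(-1)^{\langle a,a'\rangle}=\sum_aw(a)2^{-|a|}=(7/8)^N.
\]
So for $b\neq0$ we get $\E W(b)=p$ and $\operatorname{Var}W(b)\le p(5/8)^N+p^2(7/8)^N$. By Chebyshev's inequality, the probability that $W(b)>2p$ for some $b\ne0$ is at most
\[
2^M\big[(2^m+1)(5/8)^N+(7/8)^N\big].
\]
This tends to $0$, because $M=o(N)$ and $5\sqrt2/8<1$. By Markov's inequality, $W(0)>4p$ has probability at most $1/4$. The probability that $\mathcal L$ contains some $(0,b)\ne0$ is at most $2^Mp$, which also tends to $0$.

Fix $\mathcal L$ avoiding these three events. It is the graph of a linear map $\lambda$ on a subspace $K$ of dimension $m$, and \eqref{eq:iso} and \eqref{eq:flat} hold. If $b$ is orthogonal to $\lambda(K)$, then $(0,b)\in\mathcal L^\perp=\mathcal L$, so $b=0$. Thus $\lambda$ is onto.
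\end{proof}

\textbf{The model.} We use the same pair $(K,\lambda)$ in every cell. The $2d$ components of $\lambda(a_x)$ are \emph{labels} that cell $x$ assigns to its $2d$ edges. A configuration $(a_x)$ is \emph{admissible} if every $a_x$ lies in $K$ and neighboring cells assign the same label to their common edge. A Gibbs measure is a law on admissible configurations that is uniform on the admissible completions in each finite set, given the outside.

Every fiber of $\lambda$ has the same size. So under any boundary condition the labels of the internal edges are independent and uniform, and given the labels the cells are independent and uniform on their fibers. It follows that there is exactly one Gibbs measure: draw all labels independently and uniformly, then draw the cells from their fibers. Let $X$ have this law. It is a short-range system, and disjoint sets of cells with no edge between them are independent.

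For a finite set $S$ of cells, let $C^-_S$ be the vector space of admissible configurations on $S$. Let $C^+_S$ be the subspace where all labels on $\partial S$ vanish. By \eqref{eq:edges},
\begin{equation}\label{eq:dim}
\dim C_S^+=\tfrac12(N-M)|S|+Je(S)=\tfrac12N|S|-\tfrac12J|\partial S|,
\qquad \dim C_S^-=\tfrac12N|S|+\tfrac12J|\partial S|.
\end{equation}
The configuration $X_S$ is uniform on $C_S^-$. Given $X_{S^c}$, it is uniform on a coset of $C_S^+$. Hence $I(X_S;X_{S^c})=J|\partial S|$, and
\begin{equation}\label{eq:binary}
h^\pm_{\Lambda,i}(P)=\mathbf 1\{\text{some }a\in C^\pm_\Lambda\text{ has }a_i=1\text{ and vanishes on }P\setminus i\}.
\end{equation}
Each spin is conditionally either determined or uniform, so $q=1-g^-/2$.

Write $E$ for the set of unpinned spins, and define
\[
\widetilde E=\{i:i^*\notin E\},\qquad
\eta(S)=|E\cap S|-\tfrac12N|S|,\qquad
Z^\pm_S(E)=\#\{a\in C_S^\pm:\operatorname{supp}a\subseteq E\}.
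\]
Here $|E\cap S|$ counts spins and $|S|$ counts cells. The quantity $\eta$ is the random field.

\begin{lemma}[Duality]\label{lem:dual}
For all $S$, $E$, $L$ and $c$,
\begin{align}
Z_S^-(E)&=2^{J|\partial S|/2+\eta(S)}\,Z_S^+(\widetilde E),\label{eq:dualZ}\\
g_L^-(c)&=1-g_L^+(1-c).\label{eq:dualg}
\end{align}
\end{lemma}

\begin{proof}
Let $a\in C_S^-$ and $a'\in C_S^+$. By \eqref{eq:iso}, $\sum_x\langle a_x,a'_x\rangle$ is a sum of pairings of labels. Internal edges appear twice and boundary edges contribute zero, so the sum vanishes. With \eqref{eq:dim} this gives $(C_S^-)^\perp=C_S^+$.

Let $V_E$ be the space of vectors on $S$ supported in $E$. Then $V_E^\perp=V_{\widetilde E}$, so
\[
\dim(C_S^-\cap V_E)=\dim C_S^-+|E\cap S|-N|S|+\dim(C_S^+\cap V_{\widetilde E}).
\]
This is \eqref{eq:dualZ}.

Next, $h^-_{\Lambda,i}(P)=0$ exactly when, on $C_\Lambda^-$, coordinate $i$ is a linear combination of the coordinates in $P\setminus i$. Equivalently, some $a'\in C^+_\Lambda$ has $a'_{i^*}=1$ and support in $(P\cup i)^*$. By \eqref{eq:binary}, this says that $h^+_{\Lambda,i^*}((P^*)^c)=1$. The set $(P^*)^c$ is a random pinning of density $1-c$, and \eqref{eq:dualg} follows.
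\end{proof}

\subsection{Liquid Droplets in the Glass}

Duality alone does not force a jump, since it holds in every dimension. We must show that at $c=1/2$ a frozen boundary keeps the bulk frozen.

Let $\mathcal A$ be the family of finite connected sets $A\subset\Z^d$ that contain $0$ and have connected complement. Let $R(A)$ be the set of cells of $A$ with a neighbor outside $A$. We use three standard facts. Below, $C$ and $\gamma$ denote positive constants that depend only on $d$ and may change from line to line.
\begin{itemize}
\item[(G1)] At most $C^n$ sets $A\in\mathcal A$ have $|\partial A|=n$.
\item[(G2)] For $A\in\mathcal A$, the set $R(A)$ is connected under $\ell^\infty$ adjacency \cite{timar}.
\item[(G3)] If $Q$ is a box with sides in $\{2^k,2^{k+1}\}$, then $\min(|A\cap Q|,|Q\setminus A|)$ is at most $C2^k$ times the number of edges of $\partial A$ inside $Q$.
\end{itemize}
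The next lemma is the coarse-graining estimate of Fisher, Fr\"ohlich and Spencer \cite{ffs}. We include a proof of the form that we need.

\begin{lemma}[Fluctuations on All Scales]\label{lem:chain}
Let $d\ge3$. Let $\Delta_S$ be random variables indexed by the finite sets $S\subset\Z^d$, with $\Delta_\emptyset=0$ and
\begin{equation}\label{eq:subg}
\Pb(\Delta_S-\Delta_{S'}>u)\le\exp\Big(-\frac{u^2}{\sigma^2|S\triangle S'|}\Big)\qquad(u>0,\ S\ne S').
\end{equation}
Then the probability that $\Delta_A>T\sigma|\partial A|$ for some $A\in\mathcal A$ is bounded by a function of $d$ and $T$ that tends to $0$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Fix $n$, and let $A\in\mathcal A$ have $|\partial A|=n$. Let $A_k$ be the union of the dyadic cubes of side $2^k$ that are more than half filled by $A$. Then $A_0=A$. By (G3), $|A\triangle A_k|\le C2^kn$, and so
\[
|A_k\triangle A_{k+1}|\le C2^kn.
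\]

A \emph{face} of $A_k$ is a pair of adjacent cubes of side $2^k$ of which exactly one lies in $A_k$. The faces determine $A_k$. By (G3), the union of such a pair contains at least $\gamma2^{k(d-1)}$ edges of $\partial A$. So there are at most $m_k=\lfloor C_1n2^{-k(d-1)}\rfloor$ faces, with $C_1=C_1(d)$, and each lies within distance $C2^k$ of $R(A)$. If $m_k=0$, then $A_k$ is empty.

Suppose that $m_k\ge1$. The set $R(A)$ has at most $n$ cells and comes within distance $n$ of the origin. By (G2), some lattice walk from the origin of length at most $Cn$ visits all of it. Detours of total length $C2^km_k\le Cn$ let the walk visit the lowest corner of every face.

If $A_k\ne\emptyset$, list these corners in the order visited, with repetitions to make $m_k$ entries. Their successive differences are $dm_k$ integers whose absolute values sum to at most $Cn$. Each face also has one of $d$ directions. The number of possible sets $A_k$ is therefore at most
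\[
1+d^{m_k}2^{dm_k}\binom{Cn+dm_k}{dm_k}\le\exp\big(C(k+1)n2^{-k(d-1)}\big).
\]
A bound of the same form holds for the number of pairs $(A_k,A_{k+1})$.

If $\Delta_A>T\sigma n$, then some $k$ with $m_k\ge1$ has
\[
\Delta_{A_k}-\Delta_{A_{k+1}}>(1-2^{-1/4})\,2^{-k/4}\,T\sigma n.
\]
For given $n$ and $k$, the probability that this holds for some $A$ is at most
\[
\exp\big(C(k+1)n2^{-k(d-1)}-\gamma T^2n2^{-3k/2}\big).
\]
Since $d\ge3$, the second term dominates for large $T$. Also $m_k\ge1$ implies $2^{2k}\le C_1n$. Summing over $k$ and $n$ gives the bound $\sum_{n\ge1}C\log(2n)\exp(-\gamma T^2n^{1/4})$, which tends to $0$.
\end{proof}

\begin{proposition}[Stability of the Glass]\label{prop:drop}
Let $d\ge3$ and $\varepsilon>0$. For all large even $r$, we have $g_L^+(\frac12-\theta)\le\varepsilon$ whenever $L\ge0$, $\theta\ge0$ and $\theta N(2L+1)\le J/4$.
\end{proposition}

\begin{proof}
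Put $c=\frac12-\theta$ and $\Lambda=\Lambda_L$. For large $r$ we have $\theta\le1/6$. Let $\omega_i$ be independent uniform variables on $[0,1]$, and let $E=E(\omega)=\{i:\omega_i>c\}$. Given $\omega$, choose $a$ uniformly among the elements of $C_\Lambda^+$ supported in $E$, and extend it by zero. This is the difference between two replicas with the same frozen boundary.

Call a cell \emph{active} if $a_x\ne0$. By \eqref{eq:binary}, $\Pb(a_i=1)=\frac{1-c}2\E_c h^+_{\Lambda,i}$. Hence
\begin{equation}\label{eq:active}
g_L^+(c)\le4\,\Pb(\text{cell $0$ is active}).
\end{equation}

\emph{Step 1: droplets.} If cell $0$ is active, take its connected component of active cells and fill in the holes. The result is a set $A\in\mathcal A$ with $A\subseteq\Lambda$, which we call the droplet. For a fixed such $A$, write
\[
n=|\partial A|,\qquad R=R(A),\qquad B=A\setminus R.
\]
Note that $|R|\le n$. If $A$ is the droplet, every edge of $\partial A$ joins an active cell of $R$ to an inactive cell, so its label vanishes.

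Let $Y_A$ be the number of elements of $C_A^+$ that are supported in $E$ and nonzero in every cell of $R$. The probability $\pi_A$, given $\omega$, that $A$ is the droplet satisfies
\begin{equation}\label{eq:pi}
\pi_A\le\frac{Z^+_{\Lambda\setminus A}(E)\,Y_A}{Z^+_\Lambda(E)}.
\end{equation}

\emph{Step 2: dualizing the interior.} For a finite set $S$ of cells, obtain $\omega^S$ from $\omega$ by replacing $\omega_i$ with $1-\omega_{i^*}$ for all $i\in S$. This is a measure-preserving involution. Define
\[
\Phi(\omega)=\log_2Z^+_\Lambda(E(\omega)),\qquad
\Delta_S=\Phi(\omega^S)-\Phi(\omega)+\eta(S)-\theta N|S|.
\]
Since $c\le1/2$, the set $E(\omega^B)$ almost surely contains $\widetilde E\cap B$. Outside $B$ it equals $E$. An element of $C^+_{\Lambda\setminus A}$ and an element of $C_B^+$ combine, with zero on $R$, into an element of $C_\Lambda^+$. Using \eqref{eq:dualZ},
\[
2^{\Phi(\omega^B)}\ge Z^+_{\Lambda\setminus A}(E)\,Z_B^+(\widetilde E)
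=Z^+_{\Lambda\setminus A}(E)\,Z_B^-(E)\,2^{-J|\partial B|/2-\eta(B)}.
\]
Substituting in \eqref{eq:pi} gives
\begin{equation}\label{eq:pi2}
\pi_A\le2^{\Delta_B+\theta N|B|}\,U_A,\qquad U_A:=\frac{2^{J|\partial B|/2}\,Y_A}{Z_B^-(E)}.
\end{equation}
For the empty set, $Z^\pm_\emptyset=1$.

\emph{Step 3: surface tension.} For a cell $x$ and $b\in\F^M$, let $\nu_x(b)$ count the nonzero states in $K$ that have labels $b$ and support in the unpinned spins of $x$. For a single cell and a fixed $z\in\F^N$,
\[
\E_{1/2}\big[2^{-\eta(x)}\mathbf 1\{\operatorname{supp}z\subseteq E\}\big]=2^{N/2}w(z).
\]
Put $\rho=(1+2\theta)/(1-2\theta)\in[1,2]$. On one cell, the likelihood ratio of pinning at density $c$ to pinning at density $1/2$ is $(1-4\theta^2)^{N/2}\rho^{\eta(x)}\le\rho^{\eta(x)}$. So \eqref{eq:flat} gives, for every $b$,
\begin{equation}\label{eq:onecell}
\E_c\big[(2\rho)^{-\eta(x)}\nu_x(b)\big]\le\E_{1/2}\big[2^{-\eta(x)}\nu_x(b)\big]\le4\cdot2^{-dJ}.
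\end{equation}

To count $Y_A$, first choose the restriction to $B$, in $Z_B^-(E)$ ways. This fixes the labels on $\partial B$, and all those edges end in $R$. The labels on $\partial A$ are zero. Next choose the labels of the edges inside $R$, in $2^{Je(R)}$ ways. Each $x\in R$ now has prescribed labels $b_x$, and there are $\prod_{x\in R}\nu_x(b_x)$ completions.

Condition on the pinning in $B$, and apply \eqref{eq:onecell} independently in the cells of $R$. By \eqref{eq:edges}, $2d|R|=2e(R)+|\partial B|+n$. Hence
\begin{equation}\label{eq:tension}
\E_c\big[(2\rho)^{-\eta(R)}U_A\big]\le4^{|R|}\,2^{J|\partial B|/2+Je(R)-dJ|R|}\le4^n\,2^{-Jn/2}.
\end{equation}

\emph{Step 4: the random field.} Condition on $\omega$ outside $S\triangle S'$. The involution on $S\triangle S'$ preserves the conditional law and exchanges $\omega^S$ with $\omega^{S'}$. Also, $\eta(S)-\eta(S')$ depends only on $S\triangle S'$, and $\E_c\eta(x)=\theta N$. So $\Delta_S-\Delta_{S'}$ has conditional mean zero.

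Pinning one more spin changes $\Phi$ by at most $1$. Changing one $\omega_i$ in $S\triangle S'$ therefore changes $\Delta_S-\Delta_{S'}$ by at most $3$. McDiarmid's inequality gives \eqref{eq:subg} with $\sigma^2=9N/2$.

Let $\mathcal G$ be the event that, for all $A\in\mathcal A$,
\[
\Delta_A\le\frac{Jn}{24},\qquad \Delta_B-\Delta_A\le\frac{Jn}{24},\qquad \eta(R)-\theta N|R|\le\frac{Jn}{24}.
\]
The first condition is controlled by Lemma~\ref{lem:chain} with $T=J/(24\sigma)$. For a given $A$, each of the other two fails with probability at most $\exp(-\gamma nJ^2/N)$. This follows from \eqref{eq:subg} and Hoeffding's inequality, because $|A\triangle B|=|R|\le n$. We sum these bounds using (G1). Since $J^2/N\to\infty$, we obtain $\Pb(\mathcal G^c)\to0$ as $r\to\infty$, uniformly in $L$ and $\theta$.

\emph{Step 5: summation.} Every axis-parallel line that meets $A$ contains at least two edges of $\partial A$ and at most $2L+1$ cells of $A$. Thus $|A|\le(2L+1)n/(2d)$, and $\theta N|A|\le Jn/24$. On $\mathcal G$ it follows that
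\[
\Delta_B+\theta N|B|\le\frac{3Jn}{24},\qquad (2\rho)^{\eta(R)}\le4^{2Jn/24}.
\]
With \eqref{eq:pi2} and \eqref{eq:tension}, this gives $\E_c[\pi_A\mathbf 1_{\mathcal G}]\le4^n2^{-5Jn/24}$. By (G1),
\[
\Pb(\text{cell $0$ is active})\le\Pb(\mathcal G^c)+\sum_{n\ge1}\big(4C\,2^{-5J/24}\big)^n.
\]
The right side tends to $0$ as $r\to\infty$, uniformly in $L$ and $\theta$. Now apply \eqref{eq:active}.
\end{proof}

\subsection{The Case of Three or More Dimensions}

\begin{theorem}[Existence of the Pinning Transition]\label{thm:main}
Let $d\ge3$ and $0<\varepsilon\le1/4$. There is a translation-invariant model on $\Z^d$, with finitely many binary spins per cell and nearest-neighbor constraints, that has a unique and finitely dependent Gibbs measure and satisfies
\[
q(c)\le\frac12+\frac\varepsilon2\quad\text{for }c\le\frac12,
\qquad
q(c)\ge1-\frac\varepsilon2\quad\text{for }c>\frac12.
\]
At $c=1/2$ the liquid and the glass coexist: $g^-(1/2)\ge1-\varepsilon$ and $g^+(1/2)\le\varepsilon$.
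\end{theorem}

\begin{proof}
Take the model of Section 2.2, with one fixed $r$ for which Proposition~\ref{prop:drop} holds. For $\theta=0$ the proposition applies to every $L$, so $g^+(1/2)\le\varepsilon$. By \eqref{eq:dualg}, $g^-(1/2)\ge1-\varepsilon$. Monotonicity gives $g^-(c)\ge1-\varepsilon$ for all $c\le1/2$.

For $c>1/2$, use \eqref{eq:ae} to choose $c'\in(1/2,c)$ with $g^-(c')=g^+(c')$. Then
\[
g^-(c)\le g^-(c')=g^+(c')\le g^+(1/2)\le\varepsilon.
\]
Finally, $q=1-g^-/2$.
\end{proof}

\textbf{Remark (The Entropy Crisis).} The entropy per spin of the pinned system is
\[
s(c)=\lim_{L\to\infty}\frac{\E_cH(X_{\Lambda_L}\mid X_{P\cap\Lambda_L})}{N|\Lambda_L|}=\int_c^1g^-(u)\,du,
\]
by the differentiation used in \eqref{eq:russo}. So $s(c)$ is within $\varepsilon$ of $\max(\frac12-c,0)$. It is continuous, with a kink at $1/2$. Averaged over the pinning, a single replica has the law of $X$ for every $c$, so no crystalline order appears.

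\subsection{Implications for Length Scales and Flows}

The \emph{point-to-set length} \cite{bb,ms} is the size of the smallest cavity whose center melts when the outside is frozen. We define it as $\xi(c)=\min\{L:g_L^+(c)\ge1/2\}$.

\begin{corollary}[Divergence of the Point-to-Set Length]\label{cor:xi}
In the model of Theorem~\ref{thm:main}, for $0<\theta<1/2$,
\[
\frac{J}{8N\theta}-\frac12\ \le\ \xi\big(\tfrac12-\theta\big)\ \le\ \frac{8dJ}{N\theta}+1.
\]
\end{corollary}

\begin{proof}
The lower bound is Proposition~\ref{prop:drop}. For the upper bound, put $c=\frac12-\theta$ and integrate \eqref{eq:russo} over $[c,\frac12]$ with $\Lambda=\Lambda_L$. On this interval, the average of $\E h^-_{\Lambda,i}$ over any cell is at least $1-\varepsilon$. Since $\Lambda_L\subseteq x+\Lambda_{2L}$ for each $x\in\Lambda_L$, the average of $\E h^+_{\Lambda,i}$ over any cell is at most $g^+_{2L}(c)$. Hence
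\[
\theta N|\Lambda_L|\big(1-\varepsilon-g_{2L}^+(c)\big)\le J|\partial\Lambda_L|=\frac{2dJ|\Lambda_L|}{2L+1}.
\]
So $g_{2L}^+(c)\ge1/2$ as soon as $2L+1\ge8dJ/(N\theta)$.
\end{proof}

In masked discrete flow matching with the linear schedule \cite{gat}, the state $Y$ at time $t$ reveals each spin of $X$ with probability $t$. The optimal velocity sends a masked spin $i$ to the value $v$ at rate $\Pb(X_i=v\mid Y)/(1-t)$. In our model this posterior behaves as pictured in \cite{sha}: it equals $1/2$ on the decision boundary and takes the values $0$ and $1$ arbitrarily nearby, in the product topology.

\begin{corollary}[Discontinuity at Typical Inputs]\label{cor:flow}
In the model of Theorem~\ref{thm:main}, let $t=1/2$. Let $i$ be a uniformly chosen spin of cell $0$, conditioned to be masked. With probability at least $1-2\varepsilon$, both of the following hold:
\begin{enumerate}
\item $\Pb(X_i=1\mid Y)=1/2$.
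\item For every $L$ and each $v\in\{0,1\}$, some observation on $\Lambda_{L+1}$ of positive probability agrees with $Y$ on $\Lambda_L$ and forces $X_i=v$.
\end{enumerate}
\end{corollary}

\begin{proof}
The variables $h_i^\pm$ take values in $\{0,1\}$ and do not depend on whether $i$ is pinned. By Theorem~\ref{thm:main}, $h_i^-=1$ and $h_i^+=0$ with probability at least $1-2\varepsilon$. The first equality is assertion 1.

It also gives $h^-_{\Lambda_{L+1},i}=1$. So some admissible configuration on $\Lambda_{L+1}$ is consistent with $Y$ and has value $v$ at $i$. Keep $Y$ on $\Lambda_L$, and reveal this configuration completely on $\Lambda_{L+1}\setminus\Lambda_L$. This fixes the labels on $\partial\Lambda_L$. Since $h^+_{\Lambda_L,i}=0$, it forces $X_i=v$.
\end{proof}

\subsection{The Rounding Effect}

\begin{theorem}[No Pinning Transition in Low Dimension]\label{thm:round}
For every short-range system with $d\le2$, we have $g^+=g^-$ on $(0,1)$, and $q$ is continuous on $(0,1)$.
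\end{theorem}

\begin{proof}
Fix $c\in(0,1)$ and suppose that $\delta=g^-(c)-g^+(c)>0$. Let $\Lambda=\Lambda_L$ and $V=N|\Lambda|$. The variables $h_i^-(P)-h_i^+(P)$ are bounded, nonnegative and translation covariant. By the ergodic theorem, the event
\[
\mathcal B_L=\Big\{\sum_{i\in\Lambda}(h_i^--h_i^+)<\delta V/2\Big\}
\]
satisfies $\Pb_c(\mathcal B_L)\to0$.

Fix $T>0$. For $0\le u\le T$ and large $L$, let $\Pb^u$ pin with density $c+u/\sqrt V$ inside $\Lambda$ and density $c$ outside. Its likelihood ratio with respect to $\Pb_c$ has second moment
\[
\Big(1+\frac{u^2}{Vc(1-c)}\Big)^V\le\exp\Big(\frac{T^2}{c(1-c)}\Big).
\]
By the Cauchy--Schwarz inequality, $\Pb^u(\mathcal B_L)\to0$ uniformly in $u$.

The summands in \eqref{eq:russo} depend only on $P\cap\Lambda$, so their expectations at density $c+u/\sqrt V$ may be computed under $\Pb^u$. By \eqref{eq:order}, the derivative in \eqref{eq:russo} is then at least $\delta V/3$ throughout $[c,c+T/\sqrt V]$, once $L$ is large. Integrating and using \eqref{eq:area},
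\[
\tfrac13\delta T\sqrt V\le\kappa(2L+1)^{d-1}\le\kappa\sqrt V.
\]
The last step uses $d\le2$. Since $T$ is arbitrary, this is a contradiction. Thus $g^+(c)=g^-(c)$.

The nested $\sigma$-fields $\mathcal F_i^-\subseteq\mathcal F_i^+$ therefore give the same conditional entropy for almost every $P$. By strict concavity of entropy, they give the same conditional law of $X_i$. Define $q_L^\pm$ like $q$, but with the conditioning used in $h^\pm_{\Lambda_L,i}$. These are polynomials in $c$. By Jensen's inequality and martingale convergence, $q_L^-\uparrow q$ and $q_L^+\downarrow q$ on $(0,1)$. So $q$ is both lower and upper semicontinuous there.
\end{proof}

\section{Comparison with Predictions and Simulations}

Three signatures of the transition predicted in \cite{cb} hold in our model. The overlap jumps. The entropy is continuous and falls almost linearly to a small residual value. The point-to-set length diverges on the liquid side. The mosaic argument \cite{ktw,bb} balances an entropy gain of order $(c_K-c)\xi^d$ against an interface cost. Corollary~\ref{cor:xi} agrees with this balance for a cost of order $\xi^{d-1}$.

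Simulations of three-dimensional liquids show signs of a pinning transition \cite{kb,ozawa}, while two-dimensional plaquette models show only a crossover \cite{jb}. Theorems~\ref{thm:main} and~\ref{thm:round} are consistent with this division. We report no simulations of our own. Our cell size is a large constant that we have not optimized.

\section{Discussion and Alternative Approaches}

\subsection{Scope of the Construction}

\textbf{Disorder:} Lemma~\ref{lem:cell} uses randomness only to show that one finite code exists. The same code is placed in every cell, so the pins are the only disorder.

\textbf{Cells:} If $r$ is a $d$th power, the spins of a cell can be spread over a cube. This gives a periodic finite-range model with one binary spin per lattice site, pinned site by site.

\textbf{Hard constraints:} Like a hard-sphere fluid, our model is athermal. Replacing its constraints by finite energies destroys the exact duality, and we do not prove that the transition survives this change. Theorem~\ref{thm:round} has no such restriction.

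\subsection{Related Work}

The closest work in glass physics concerns coupled replicas, introduced by Franz and Parisi \cite{fp}. Turner, Jack and Garrahan \cite{tjg} used a self-duality to locate overlap transitions of plaquette models with annealed coupling, where there is no random field. Jack and Garrahan \cite{jg} gave numerical evidence for a transition with quenched coupling in a three-dimensional plaquette model. Franz and Montanari \cite{fm} computed a diverging mosaic length in the Kac limit, where the interaction range tends to infinity. Our interaction range is fixed.

In coding theory, pinning is the erasure channel, and $g^-$ is an EXIT function. Identity \eqref{eq:dualg} is a form of EXIT duality \cite{akb}, and the relation $(C_S^-)^\perp=C_S^+$ is an instance of Forney's duality for codes on graphs \cite{forney}. Jumps of limiting EXIT functions are known for codes without finite-dimensional locality, such as Reed--Muller codes \cite{rm}. Our model resembles a random stabilizer tensor network, for which Hayden et al.~\cite{hayden} obtained Ising domain-wall weights by averaging over tensors. In \eqref{eq:tension} we average over the pins instead, and only in the boundary layer of a droplet. This keeps the error proportional to the surface at a fixed cell size.

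\subsection{Random Fields}

The role of dimension two goes back to Imry and Ma \cite{im}. Long-range order in the three-dimensional random field Ising model was proved by Imbrie \cite{imbrie} and by Bricmont and Kupiainen \cite{bk}. Steps 2 and 4 of Proposition~\ref{prop:drop} follow Ding and Zhuang \cite{dz}, who reverse the field inside a contour and control the change in free energy by concentration. Here code duality replaces their spin flip. Theorem~\ref{thm:round} is an information-theoretic version of the rounding theorem of Aizenman and Wehr \cite{aw}. Shifting the disorder by the inverse square root of the volume is a device familiar from that literature; see \cite{ap}.

\subsection{Non-Gibbsian Measures}

Discontinuous conditional probabilities caused by a hidden phase transition were studied by van Enter, Fern\'andez and Sokal \cite{efs}. Discontinuities at typical configurations are known, for example, for the joint law of spins and fields in the random field Ising model \cite{klr}. In Corollary~\ref{cor:flow} they arise from independently masking a finitely dependent Markov field.

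\section{Conclusion}

The random pinning glass transition can occur in a short-range lattice system exactly when $d\ge3$. In our example a duality fixes the critical fraction, and the point-to-set length diverges with exponent one. The following questions remain open:
\begin{itemize}
\item Does a pinning transition occur in hard spheres or in standard molecular models?
\item Does it occur in a lattice model in which all energies are finite?
\item Does a short-range liquid have an ideal glass transition without any pinning?
\end{itemize}

\subsection{Future Directions}

\textbf{Removing the Symmetry:} The surface tension estimate \eqref{eq:tension} uses only the local bound \eqref{eq:flat}. Duality is what lets us compare the two phases inside a droplet. A multiscale substitute for that comparison might reach positive temperature.

\textbf{Gaussian Noise:} The same substitute might replace masking by the Gaussian corruption of continuous flow matching. That would give an infinite-volume form of the discontinuity proposed in \cite{sha}, with the original noise model.

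\end{document}
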